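# Finitely many exit points for eikonal equations with a rough random cost, and the limits of balancing independent sub-domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method of independent sub-domains splits the boundary of an exit problem into pieces and solves the Hamilton–Jacobi equation separately on the region served by each piece. We determine when refining the splitting can balance these regions, for the eikonal equation with zero exit cost in a smooth, bounded, simply connected planar domain. The running cost is built from a random spline series of Hölder regularity $s\in(1,2)$ and arbitrarily small amplitude. If $s<3/2$, then almost surely the optimal trajectories starting at distance at least $t$ from the boundary leave through finitely many points, and the number of these points is $t^{-3/(3-2s)+o(1)}$ as $t\to0$. Consequently every splitting of the boundary leaves a fixed fraction of the domain in one sub-domain. If $s\ge3/2$, then almost surely $m$ equal arcs give sub-domains of area at most $m^{-1+o(1)}$.

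## 1. Introduction

Dynamic programming reduces an optimal control problem to a Hamilton–Jacobi equation [1], and the cost of solving that equation makes parallel methods attractive. Since information travels along optimal trajectories, it is natural to divide the domain into regions that these trajectories do not leave. The patchy method [2] finds such regions from an approximate feedback. Festa [6], using a decomposition property studied with Vinter [7], obtains them from a splitting $\Gamma=\bigcup_i\Gamma_i$ of the boundary. The *independent sub-domain* $\Sigma_i$ consists of the points from which it is optimal to exit through $\Gamma_i$. It is enclosed by a computation on a coarse grid and then treated separately on a fine grid.

The gain is limited by the largest $\Sigma_i$. Festa observes an imbalance in one of his tests, and proposes in his conclusions to correct it by refining the splitting of $\Gamma$ recursively. In this paper we study how far this improvement can go.

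For the eikonal equation with a $C^{1,1}$ running cost, refinement works, because characteristics depend in a Lipschitz way on their initial data. The hypotheses of [6] require only a Lipschitz cost. Below $C^{1,1}$, special metrics with branching geodesics have long been known [9, 13]. Such examples do not tell us whether refinement fails for costs that were not designed for the purpose, or how badly.

We answer both questions for a family of random costs of class $C^s=C^{1,s-1}$, $1<s<2$, on a smooth planar domain with zero exit cost. Let $N(t)$ be the number of boundary points used by optimal trajectories that start at distance at least $t$ from $\Gamma$. Our main result is that for $s<3/2$, almost surely,
$$N(t)<\infty\quad\text{for all }t>0,\qquad N(t)=t^{-3/(3-2s)+o(1)}\quad\text{as }t\to0 .$$
Thus the whole domain drains through countably many boundary points, which no refinement can divide. For $s\ge3/2$ we prove that uniform refinement is almost surely optimal up to a factor $m^{o(1)}$.

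The exponent has a simple heuristic origin. Along a path of length $L$, the oscillations of the cost at scale $r$ contribute $L/r$ independent terms of size $r^{s-1}$ to the integrated curvature. A conjugate point appears when their sum is of order $1/L$, that is, for $L\approx r^{1-2s/3}$. This is the scaling of caustics in weakly random media [10].

Finiteness statements of this type are known as confluence of geodesics. They hold for the Brownian map [12] and for Liouville quantum gravity [8], whose metrics are fractal. Our metric is $C^1$-close to a Euclidean one, and its geodesics are $C^2$ curves. We know of no earlier finiteness theorem, or counting exponent, for such metrics. From Gwynne and Miller [8] we take the plan of repeatedly eliminating a fixed fraction of the surviving arcs. We eliminate an arc by forcing a conjugate point, an idea used for smooth random metrics by LaGatta and Wehr [11].

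On the side of uniqueness, Colombo, Hess-Childs and Rowan [4] treat first-order equations driven by random multiscale velocity fields. They prove almost sure well-posedness above Hölder exponent $1/2$ and show that it can fail below. Our result for $s\ge3/2$ is a second-order counterpart of theirs, included to show that the threshold is sharp. The use of a field averaged along translates of a curve comes from regularization by noise [3, 5].

The paper is organized as follows. Section 2 introduces the problem and an ordering property of optimal trajectories. Section 3 estimates the separation of characteristics and settles the case $s\ge 3/2$ in Theorem 3.1. Section 4 contains the main result, Theorem 4.1. Section 5 draws the consequences for parallel computing.

## 2. Formulation and an ordering property

Let $\Omega\subset\mathbb R^2$ be a bounded domain whose boundary $\Gamma$ is a smooth simple closed curve. We call *depth* the signed distance $d$ from $\Gamma$, positive in $\Omega$.

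Let $b$ be the convolution of six copies of the indicator of $[-\frac12,\frac12]$, and set $\psi(x)=b(x_1)b(x_2)$. This spline is $C^4$, positive on $(-3,3)^2$ and zero elsewhere, so its support lies in $B(0,5)$. Its integer translates sum to one. By Poisson summation, every polynomial $F$ of degree at most two satisfies
$$\sum_{z\in\mathbb Z^2}F(z)\psi(x-z)=F(x)+\text{const}.\tag{2.1}$$

Fix $1<s<2$ and $0<\delta\le\frac12$. Let the $\xi_{j,z}$ be independent and uniform on $[-1,1]$, put $r_j=2^{-j}$, and define
$$V_j(x)=\delta r_j^s\sum_{z\in\mathbb Z^2}\xi_{j,z}\,\psi(x/r_j-z),\qquad V=1+\sum_{j\ge1}V_j,\qquad l=\sqrt{2V}.\tag{2.2}$$
We call $V_j$ a *layer* and each of its terms a *bump*. For every realization, $1\le l\le\sqrt3$ and $\|D^iV_j\|_\infty\le C\delta r_j^{s-i}$ for $i\le4$. Hence $l$ is within $C\delta$ of a constant in $C^{1,s-1}$. Unless stated otherwise, constants $C,c$ are deterministic and depend only on $s,\delta,\Omega$.

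We consider
$$|Dv|=l\quad\text{in }\Omega,\qquad v=0\quad\text{on }\Gamma.\tag{2.3}$$
The Hamiltonian is convex, and the unique viscosity solution is the Lipschitz function $v(x)=\min_{a\in\Gamma}d_l(a,x)$, where $d_l$ is the least $l$-weighted length of a curve in $\overline\Omega$. The hypotheses (H0)–(H2) of [6] are therefore satisfied.

**Definition 2.1.** A *ray* is a curve realizing $v(x)$ for some $x\in\Omega$, run from $\Gamma$ to $x$ with speed $|\dot\gamma|=l(\gamma)$. For closed $J\subset\Gamma$, $\Sigma(J)$ is the union of $J$ and all rays starting in $J$. The number of points of $\Gamma$ from which some ray reaches depth $t$ is $N(t)\in\{0,1,\dots,\infty\}$.

Rays are the optimal trajectories run backwards. In [6] one takes an exit cost $g_i$ that vanishes on $\Gamma_i$ and is positive elsewhere, and sets $\Sigma_i=\{v_i=v\}$, where $v_i=\min_a\,(g_i(a)+d_l(a,\cdot))$. Thus $\Sigma_i=\Sigma(\Gamma_i)$.

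We have $l|p|\le\frac12|p|^2+V$, with equality exactly when $|p|=l$. So $v(x)$ is also the minimum of the action
$$\mathcal A(\gamma)=\int\Big(\tfrac12|\dot\gamma|^2+V(\gamma)\Big)du$$
over plane curves of any duration from $\Gamma$ to $x$, and the minimizers are the rays. In particular a ray starts along the inner normal and satisfies
$$\ddot\gamma=DV(\gamma),\qquad|\dot\gamma|=l(\gamma).\tag{2.4}$$
We call any solution of (2.4) on $\mathbb R$ a *characteristic*, and $(\gamma,\dot\gamma)$ its *state*. By Peano's theorem and conservation of energy, every ray extends to a characteristic.

A ray ending at $x$ has duration at most $v(x)\le\sqrt3\,d(x)$, and its acceleration is bounded. Hence there is a deterministic $t_0>0$ with the following properties. At depths up to $2t_0$ the function $d$ is smooth, the velocity of every ray is within an angle $\pi/12$ of $Dd$, and the depth increases along the ray at a rate between $\frac12$ and $2$.

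For $t\le 2t_0$, the rays ending at depth $t$ therefore lie in the collar $\{0\le d\le t\}$. They are determined by the $\sigma$-algebra $\mathcal F_t$ generated by the coefficients of the bumps whose supports meet this collar. The events involving rays that we use are Borel, because the pairs (coefficients, ray reaching a given depth) form a compact set.

For a closed arc $J\subset\Gamma$, let $I(J,t)=\Sigma(J)\cap\{d=t\}$.

**Lemma 2.1.** *For $0<t\le t_0$, the set $I(J,t)$ is empty, a point or an arc. There is $C_1$ such that, for each such $t$ and each division of $\Gamma$ into $m$ equal closed arcs $J$, almost surely*
$$\sum_J\operatorname{length}I(J,t)\le C_1 .$$

*Proof.* Lift the collar to a strip, in which rays are graphs over the depth. Take two rays from a lift of $J$, and a point at depth $t$ between their endpoints. If a ray to this point meets one of the two, concatenation gives a ray from $J$ to the point. Otherwise it stays between them, and so starts in $J$. This proves the first claim.

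Now fix $x\in\Omega$. As an infimum of affine functions, $v(x)$ is concave in each coefficient $\xi_{j,z}$, so almost surely all its partial derivatives exist. For any ray $\gamma$ to $x$, the number $\delta r_j^s\int\psi(\gamma/r_j-z)\,du$ is a supergradient in $\xi_{j,z}$. These numbers are thus the same for all rays to $x$. Letting $j\to\infty$, we see that these rays have the same image, and hence the same starting point. By Fubini's theorem, almost every point of $\{d=t\}$ belongs to at most two of the sets $I(J,t)$. ∎

## 3. Stability of the characteristics

We compare characteristics with a trajectory that feels only the coarse layers. Fix $k$, and write
$$r=r_k,\qquad U=1+\sum_{j<k}V_j .$$
Given $x_0$ and $p_0$ with $\frac12\le|p_0|\le2$, let $\gamma_0$ be the unique solution of $\ddot\gamma_0=DU(\gamma_0)$ with initial state $(x_0,p_0)$. We work on an interval $[0,L]$ with $r\le L\le L_0$. The constant $L_0\le1$ is chosen so that $|\dot\gamma_0-p_0|\le\frac14$ there. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable.

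**Lemma 3.1.** *Let $[a,a']\subset[0,L]$. Suppose that either $\Lambda=\{1,\dots,k-1\}$ and $a=0$, or $\Lambda$ consists of one index $j\ge k$. For $|y|\le r$, $i\in\{1,2,3\}$ and $q\ge2$,*
$$\Big\|\sup_{a\le w\le a'}\Big|\int_a^w\sum_{j\in\Lambda}D^iV_j(\gamma_0+y)\,du\Big|\,\Big\|_q\le C\sqrt q\,\Big[\Big((a'-a)\sum_{j\in\Lambda}r_j^{2s-2i+1}\Big)^{1/2}+\sum_{j\in\Lambda}r_j^{s-i+1}\Big].$$

*Proof.* For a bump $\beta=(j,z)$ with $j\in\Lambda$, let $T_\beta$ be the first time in $[a,a']$ at which $|\gamma_0+y-r_jz|\le7r_j$. List the bumps for which this time exists in order of $T_\beta$, breaking ties by a fixed rule. At most $C(1+(a'-a)/r_j)$ of them belong to layer $j$.

If $j<k$, the curve $\gamma_0$ has not met the support of $\beta$ before time $T_\beta$. By uniqueness for the equation of $\gamma_0$, the next bump in the list, its time $T_\beta$ and the state of $\gamma_0$ at that time are functions of the coefficients already listed. If $j\ge k$, the same holds after conditioning on $U$. Set
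$$\omega_\beta=\delta r_j^{s-i}\int_0^\infty D^i\psi\Big(\frac{\gamma_0(T_\beta)+y+u\dot\gamma_0(T_\beta)}{r_j}-z\Big)du .$$
Then $|\omega_\beta|\le Cr_j^{s-i+1}$, and the partial sums of $\sum\xi_\beta\omega_\beta$ form a martingale. The sum $\sum|\omega_\beta|^2$ is at most $C$ times the square of the bracket in the statement. The exponential maximal inequality for martingales therefore gives the required bound for the largest partial sum.

It remains to compare the integral up to $w$ with the partial sum over $T_\beta\le w$. Both $\gamma_0+y$ and its tangent line leave the support of $\beta$ for good by time $T_\beta+Cr_j$, and until then they are $O(r_j^2)$ apart. A bump with $T_\beta\le w-Cr_j$ thus contributes $\xi_\beta\omega_\beta+O(r_j^{s-i+2})$. In each layer, boundedly many other bumps have $T_\beta\le w$, and each causes an error $O(r_j^{s-i+1})$. The total error is at most $C\sum_{j\in\Lambda}r_j^{s-i+1}$. ∎

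Let $\mathcal C$ be the set of Lipschitz curves $e:[0,L]\to\mathbb R^2$ with $|e|\le r$ and $|\dot e|\le r/L$. Define
$$R_e(w)=\int_0^w\big[DV(\gamma_0+e)-DU(\gamma_0)\big]du,\qquad Z=\frac Lr\,\sup_{e\in\mathcal C}\,\sup_{w\le L}|R_e(w)| .$$
If $\gamma_0+e$ solves (2.4), then $\dot e(w)-\dot e(0)=R_e(w)$. If $e$ obeys the bounds defining $\mathcal C$ only up to time $w$, we continue it as a constant, so that $Z$ still controls $R_e(w)$.

**Proposition 3.1.** *Let $\sigma_k^2=\sum_{j\le k}r_j^{2s-3}$. For $q\ge4/(s-1)$,*
$$\|Z\|_q\le C\sqrt q\,\big(L+\sigma_kL^{3/2}\big).$$

*Proof.* We use two deterministic facts. First, if $G(w,y)=\int_a^wF(u,y)\,du$, then
$$\int_a^wF(u,e(u))\,du=G(w,e(w))-\int_a^wD_yG(u,e(u))\,\dot e(u)\,du.\tag{3.1}$$
Second, for $\rho\le r$ and $q\ge4$, Morrey's inequality on discs of radius $\rho$ gives
$$\sup_{B(0,r)}|f|\le C\Big(\rho^{-2}\int_{B(0,r)}(|f|+\rho|Df|)^q\Big)^{1/q},\tag{3.2}$$
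with $C$ independent of $q$.

For the coarse layers, take $a=0$ and $F(u,y)=DU(\gamma_0(u)+y)-DU(\gamma_0(u))$. Let $A$ be the supremum of $|D_yG|$ over $w\le L$ and $|y|\le r$. Lemma 3.1 with $i=2,3$, and (3.2) with $\rho=r$, give
$$\|A\|_q\le C\sqrt q\,(1+\sigma_k\sqrt L).$$
Since $G(w,0)=0$, the expression (3.1) is at most $2Ar$. These layers contribute at most $2AL$ to $Z$.

For a layer $j\ge k$, put $\rho=r_j$ and divide $[0,L]$ into $r/\rho$ blocks of length $L\rho/r\ge\rho$. On each block take $F(u,y)=DV_j(\gamma_0(u)+y)$. Since $\int|\dot e|\le\rho$ over a block, (3.1) is at most $\sup|G|+\rho\sup|D_yG|$. By Lemma 3.1 and (3.2), this quantity has $L^q$ norm at most
$$C\sqrt q\,(r/\rho)^{2/q}\rho^s\sqrt{L/r}.$$
Summing over the blocks and multiplying by $L/r$, we find that the contribution of layer $j$ to $\|Z\|_q$ is at most
$$C\sqrt q\;r^{s-3/2}L^{3/2}\,(\rho/r)^{s-1-2/q}.$$
The last exponent is at least $(s-1)/2$, and $r^{s-3/2}\le\sigma_k$. We conclude by summing over $j\ge k$. ∎

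**Remark 3.1.** Both proofs allow two changes in the coefficients. In each layer $j<k$, a bounded number of listed bumps may have coefficients frozen at arbitrary values in $[-1,1]$, since these bumps can be put in the error term of Lemma 3.1. In each layer $j\ge k$, the listed coefficients need only be bounded by $2$, and independent and centred given $U$.

From now on we fix $\eta\in(0,\frac1{10})$ and set
$$\alpha=1-\tfrac{2s}3,\qquad L_k=\begin{cases}r_k^{\alpha+\eta}&\text{if }s<3/2,\\ k^{-3/4}&\text{if }s\ge3/2.\end{cases}$$

**Proposition 3.2.** *Almost surely, for every $\varepsilon\in(0,1]$ and every bounded set $B$, the following holds for all large $k$. If $\gamma,\gamma'$ are characteristics with $\gamma(0)\in B$, and $\Delta=\gamma'-\gamma$ satisfies $|\Delta(0)|\le r_k/4$, then*
$$|\dot\Delta(u)-\dot\Delta(0)|\le\varepsilon\big(|\dot\Delta(0)|+r_k/L_k\big)\qquad\text{for }|u|\le L_k.\tag{3.3}$$

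*Proof.* By time reversal it suffices to consider $u\ge0$. We have $\sigma_kL_k^{3/2}\le Cr_k^{3\eta/2}$ if $s<3/2$, and $\sigma_k\le\sqrt k$ otherwise. In both cases $\sqrt k\,(L_k+\sigma_kL_k^{3/2})\to0$. Proposition 3.1 with $q=k$ and $L=L_k$ then gives
$$\mathbb P(Z>\varepsilon/16)\le2^{-9k}$$
for large $k$. Take a net of mesh $r_k^2$ for the initial states, with $O(2^{8k})$ points. By the Borel–Cantelli lemma, there is a random $k_1$ such that $Z\le\varepsilon/16$ at every net point for all $k\ge k_1$.

Suppose first that $|\dot\Delta(0)|\le r_k/(4L_k)$. Both initial states lie within $r_k/3$ in position and $r_k/(3L_k)$ in velocity of one net point. For either characteristic, let $e$ be its difference from the corresponding $\gamma_0$. As long as $e$ obeys the bounds defining $\mathcal C$, we have $|\dot e-\dot e(0)|\le\varepsilon r_k/(16L_k)$. This keeps $e$ strictly within those bounds, so the estimate holds on all of $[0,L_k]$. Therefore
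$$|\dot\Delta(u)-\dot\Delta(0)|\le\varepsilon r_k/(8L_k).\tag{3.4}$$

In general, let $j$ be the largest index in $[k_1,k]$ with $|\dot\Delta(0)|\le r_j/(4L_j)$. If $j<k$, then $r_j/L_j\le8|\dot\Delta(0)|$, so (3.4) at scale $j$ implies (3.3). If there is no such index, then $|\dot\Delta(0)|$ exceeds a positive number independent of $k$. In that case (3.3) follows for large $k$ from the bound on the acceleration. ∎

**Theorem 3.1.** *Let $l$ be given by (2.2) with $3/2\le s<2$. Almost surely, as $h\to0$, every closed arc $J\subset\Gamma$ of length at most $h$ satisfies $|\Sigma(J)|\le h^{1-o(1)}$, uniformly in $J$.*

*Proof.* All rays have duration at most some constant $T$. Extend two rays from $J$ to characteristics, and let $E(u)=\max(|\Delta(u)|,|\dot\Delta(u)|)$. Then $E(0)\le Ch$. Let $K$ be the largest integer with $Ch\le2^{-K-2}$.

Suppose that $K/2\le k\le K$ and $E(u_0)\le r_k/4$ at some $u_0\le T$. For large $K$, Proposition 3.2 with $\varepsilon=1$ gives $E\le Kr_k$ on $[u_0,u_0+K^{-3/4}]$. So an upper bound for $E$ in the range $[2^{-K-2},2^{-K/2-3}]$ grows by a factor at most $8K$ over such an interval.

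We need $O(K^{3/4})$ intervals to cover $[0,T]$. The resulting bound is
$$2^{-K-2}(8K)^{O(K^{3/4})}=2^{-K+o(K)},$$
so it never leaves that range. Thus $\Sigma(J)$ lies within $h^{1-o(1)}$ of a single curve of bounded length. ∎

## 4. Counting the exit points

In this section $1<s<3/2$, so that $0<\alpha<\frac13$. We first show that rays which are close at two depths have close velocities.

**Lemma 4.1.** *There is a constant $C_2$ such that almost surely, for all large $k$ and all $t\in[L_k,t_0]$, the following holds. If two rays cross each of the depths $t$ and $t-L_k/2$ at points at most $r_k/4$ apart, then their velocities at depth $t$ differ by at most $C_2r_k/L_k$.*

*Proof.* Write $r=r_k$ and $L=L_k$. Shift the time so that the rays $\gamma,\gamma'$ are at depth $t$ at time $0$. They are at depth $t-L/2$ at times $-w,-w'$, with $w,w'\in[L/4,L]$. Put $p=\dot\Delta(0)$. By (3.3),
$$\Delta(-w)=-wp+O(r+\varepsilon L|p|).$$
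On the other hand,
$$\Delta(-w)=\gamma'(-w)-\gamma'(-w')+O(r)=(w'-w)\bar p+O(r),$$
where $\bar p=\dot\gamma'(0)+O(L)$ is an average velocity of $\gamma'$. So the component of $p$ perpendicular to $\bar p$ is $O(r/L+\varepsilon|p|)$. Moreover, (2.4) gives
$$p\cdot(\dot\gamma(0)+\dot\gamma'(0))=2V(\gamma'(0))-2V(\gamma(0))=O(r).$$
The angle between $\bar p$ and $\dot\gamma(0)+\dot\gamma'(0)$ is at most $\pi/4$ for large $k$. Hence $|p|\le C(r/L+\varepsilon|p|)$, and we take $\varepsilon$ small. ∎

The central step is that a narrow bundle of rays soon stops being optimal, with probability bounded below whatever happened closer to the boundary.

**Proposition 4.1.** *There are constants $\theta,c_0>0$ and $k_0$ with the following property. Let $k\ge k_0$, $r=r_k$, $L=\theta r^\alpha$ and $0<t\le t_0$. Fix the coefficients generating $\mathcal F_t$, and let $(x_*,p_*)$ be the state of some ray at depth $t$. With conditional probability at least $c_0$, no ray whose state $(x,p)$ at depth $t$ satisfies*
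$$|x-x_*|\le c_0r,\qquad|p-p_*|\le c_0r/L\tag{4.1}$$
*reaches depth $t+4L$.*

*Proof.* We choose a small $\varepsilon$, then $\theta$, then $c_0\le\varepsilon/2$, and finally $k_0$. In this proof $\mathbb P$ denotes the conditional law.

*Step 1: the reference curve.* Define $\gamma_0$ as in Section 3, with $x_0=x_*+30rp_*$ and $p_0=p_*$. For large $k$ and every realization,
$$d(\gamma_0(u))\ge t+15r+u/2\qquad(0\le u\le L).$$
A bump of layer $j\ge k$ listed in Lemma 3.1 has its support within $13r$ of $\gamma_0$, so its coefficient is not frozen. A listed bump of layer $j<k$ can be frozen only if $T_\beta\le26r_j$. There are boundedly many of these in each layer, as Remark 3.1 requires.

*Step 2: a change of measure.* Let $\nu$ be a unit vector perpendicular to $p_0$. The curve $\gamma_0$, continued to $[-L,2L]$, is a graph over the direction $p_0$ with slope $O(L)$. Let $h(x)$ be the signed offset of $x$ from this graph in the direction $\nu$. For $0\le u\le L$ and $|x-\gamma_0(u)|\le6r$,
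$$h(x)=\nu\cdot(x-\gamma_0(u))+O(Lr).\tag{4.2}$$
Set
$$\mu_z=-\frac{8\,h(rz)^2}{\delta L^2r^s}$$
when $rz$ is within $6r$ of $\gamma_0([0,L])$, and $\mu_z=0$ otherwise. These numbers depend only on $U$. They satisfy $|\mu_z|\le C\theta^{-2}r^{s/3}$, and at most $CL/r=C\theta r^{-2s/3}$ of them are nonzero. Hence $\sum\mu_z^2\le C\theta^{-3}$, and $|\mu_z|\le\frac13$ for large $k$.

Let $\mathbb Q$ have density $\prod_z(1+3\mu_z\xi_{k,z})$ with respect to $\mathbb P$. The law of $U$ is unchanged. Given $U$, the unfrozen $\xi_{k,z}$ are independent with means $\mu_z$. The density has second moment at most $\exp(3\sup\sum\mu_z^2)\le e^{C\theta^{-3}}$. By the Cauchy–Schwarz inequality,
$$\mathbb Q(\mathcal E)\ge\tfrac12\quad\Longrightarrow\quad\mathbb P(\mathcal E)\ge\tfrac14e^{-C\theta^{-3}}.\tag{4.3}$$

Put $W(x)=\delta r^s\sum_z\mu_z\psi(x/r-z)$. For $|y|\le r$, (2.1) and (4.2) give
$$DW(\gamma_0(u)+y)=-\frac{16}{L^2}(\nu\cdot y)\,\nu+O(r/L).\tag{4.4}$$
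Define $\tilde Z$ as $Z$, with $V-W$ in place of $V$. By Remark 3.1, Proposition 3.1 applies to $\tilde Z$ under $\mathbb Q$. Since $\sigma_kL^{3/2}\le C\theta^{3/2}$, it yields $\mathbb E_{\mathbb Q}\tilde Z\le C(L+\theta^{3/2})$. For small $\theta$ and large $k$, the event $\mathcal E=\{\tilde Z\le\varepsilon/2\}$ therefore has $\mathbb Q(\mathcal E)\ge\frac12$. By (4.3), $\mathbb P(\mathcal E)\ge c_0$ for a suitable $c_0$.

On $\mathcal E$, by (4.4), every $e\in\mathcal C$ satisfies
$$R_e(w)=-\frac{16}{L^2}\int_0^w(\nu\cdot e)\,\nu\,du+S_e(w),\qquad|S_e(w)|\le\varepsilon r/L.\tag{4.5}$$

*Step 3: the ray stays near $\gamma_0$.* Assume $\mathcal E$, and suppose that a ray $\gamma$ satisfies (4.1) and reaches depth $t+4L$. After crossing depth $t$ it continues for a time at least $2L\ge30r+L$. Put the origin of time $30r$ after that crossing, and let $e=\gamma-\gamma_0$. For large $k$ we have $|e(0)|\le\varepsilon r$ and $|\dot e(0)|\le\varepsilon r/L$.

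Let $\Phi=(|e|+L|\dot e|)/r$. As long as $\Phi\le1$, (4.5) gives
$$\Phi(w)\le3\varepsilon+\frac{16}L\int_0^w\Phi\,du .$$
By Gronwall's inequality, $\Phi\le3\varepsilon\exp(16)\le\frac12$ on all of $[0,L]$, if $\varepsilon$ is small.

*Step 4: a cheaper curve.* Let $\varphi(u)=\frac r8\sin(\pi u/L)\,\nu$. Then $e+\lambda\varphi\in\mathcal C$ for $0\le\lambda\le1$. We compute the action on $[0,L]$, using the equation of $\gamma_0$, (4.5) and integration by parts:
$$\begin{aligned}\frac{d}{d\lambda}\mathcal A(\gamma+\lambda\varphi)
&=\int_0^L\Big[(\dot e+\lambda\dot\varphi)\cdot\dot\varphi+\dot R_{e+\lambda\varphi}\cdot\varphi\Big]du\\
&=\int_0^L\Big[(\dot e+\lambda\dot\varphi)\cdot\dot\varphi-\frac{16}{L^2}(e+\lambda\varphi)\cdot\varphi-S_{e+\lambda\varphi}\cdot\dot\varphi\Big]du\\
&=\frac{r^2}L\Big[\frac{\pi^2-16}{128}\,\lambda+O(\varepsilon)\Big].\end{aligned}$$
The implied constant is absolute. For small $\varepsilon$, integration in $\lambda$ gives $\mathcal A(\gamma+\varphi)<\mathcal A(\gamma)$. The two curves have the same endpoints, so $\gamma$ is not a ray, a contradiction. ∎

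**Theorem 4.1.** *Let $\Omega$ be a bounded planar domain whose boundary is a smooth simple closed curve, and let $l$ be given by (2.2) with $1<s<3/2$ and $0<\delta\le\frac12$. For problem (2.3), almost surely $N(t)<\infty$ for every $t>0$, and*
$$\lim_{t\to0}\frac{\log N(t)}{\log(1/t)}=\frac3{3-2s}.$$

*Proof. Lower bound.* For small $t$, let $k$ be the largest index with $L_k\ge2t$. Two rays from the same boundary point have the same initial state. By Proposition 3.2, their extensions stay within $r_k$ of each other up to time $L_k$. If both rays reach depth $t$, they do so before that time. Since the depth increases at rate at least $\frac12$, the two crossing points are at most $5r_k$ apart.

Every point of the curve $\{d=t\}$ is reached by a ray, so this curve is covered by $N(t)$ sets of diameter at most $5r_k$. Almost surely, for small $t$,
$$N(t)\ge c/r_k\ge c\,t^{-1/(\alpha+\eta)}.\tag{4.6}$$

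*Upper bound.* Divide $\Gamma$ into $m$ equal closed arcs. Call an arc *alive* at $t$ if one of its rays reaches depth $t$, and let $N_m(t)$ count these arcs. This function is nonincreasing in $t$, and it is $\mathcal F_t$-measurable for $t\le t_0$.

Let $n$ range over the large powers of two. Define $k=k(n)$ by $16C_1/n\le r_k<32C_1/n$, and set
$$k'=\lfloor(1-2\eta)k\rfloor,\qquad r'=r_{k'},\qquad L'=\theta(r')^\alpha,\qquad\ell_n=4L'\le Cn^{-\alpha(1-2\eta)}.$$
Since $(1-\alpha)(1-2\eta)<1-\alpha-\eta$, we have
$$r_k=o(r'),\qquad r_k/L_k=o(r'/L').\tag{4.7}$$
Call an alive arc *narrow* at $t$ if the states of any two of its rays at depth $t$ differ by less than $c_0r'$ in position and less than $c_0r'/L'$ in velocity. Let $A_{m,n}(t)\in\mathcal F_t$ be the event that $n\le N_m(t)<2n$ and at least $n/2$ arcs are narrow.

We first bound the set of depths at which this event occurs. Put $\tilde N=\min(N_m,2n)$. Applying Proposition 4.1 at scale $k'$ to each narrow arc, and adding the probabilities, we obtain
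$$\mathbb E\big[\tilde N(t)-\tilde N(t+\ell_n)\big]\ge\frac{c_0n}2\,\mathbb P(A_{m,n}(t)).$$
No independence between the arcs is needed here. The integral of $\tilde N(t)-\tilde N(t+\ell_n)$ over $(0,t_0)$ is at most $2n\ell_n$. Hence
$$\mathbb E\,\big|\{t\le t_0:A_{m,n}(t)\text{ occurs}\}\big|\le4\ell_n/c_0 .$$
With $\bar\alpha=\alpha(1-3\eta)$, the random variables
$$X_m=\sum_nn^{\bar\alpha}\,\big|\{t\le t_0:A_{m,n}(t)\text{ occurs}\}\big|$$
thus have expectations bounded uniformly in $m$. By Fatou's lemma, almost surely there are a finite $X$ and a subsequence of values of $m$ along which $X_m\le X$.

Next we show that the requirement of narrowness is automatic for large $n$. By Lemma 2.1 and Fubini's theorem, almost surely the following holds for all $m,n$ and almost every $t\in[L_k,t_0]$. At each of the depths $t$ and $t-L_k/2$, at most $n/4$ of the sets $I(J,\cdot)$ are longer than $r_k/4$. So if $N_m(t)\ge n$, at least $n/2$ alive arcs have length of $I(J,\cdot)$ at most $r_k/4$ at both depths. By Lemma 4.1 and (4.7), these arcs are narrow once $n\ge n_0$, where $n_0$ is random but independent of $m$ and $t$.

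For $n\ge n_0$, the set $\{t\le t_0:n\le N_m(t)<2n\}$ therefore has measure at most $L_{k(n)}+X_mn^{-\bar\alpha}$. Summing over $n,2n,4n,\dots$, we get, along the subsequence,
$$\big|\{t\le t_0:N_m(t)\ge n\}\big|\le C(1+X)\,n^{-\bar\alpha}.$$
Since $N_m$ is nonincreasing, $N_m(t)<n$ whenever $C(1+X)n^{-\bar\alpha}<t\le t_0$. Any $n$ distinct boundary points lie in distinct arcs for large $m$, so also $N(t)<n$ for these $t$.

It follows that $N(t)\le C't^{-1/\bar\alpha}$ for small $t$, with $C'$ random. By monotonicity, $N(t)$ is finite for every $t>0$. Finally let $\eta\to0$ along a sequence, in this bound and in (4.6), and note that $1/\alpha=3/(3-2s)$. ∎

## 5. Application to parallel computing

In [6], a set is called independent if it contains the optimal trajectories issued from its points, including their exit points.

**Corollary 5.1.** *For problem (2.3) with the cost (2.2), the following statements hold almost surely.*

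*(a) If $1<s<3/2$, there is a random $\kappa>0$ such that every finite covering of $\Gamma$ by closed sets $\Gamma_i$ satisfies*
$$\max_i|\Sigma_i|\ge\kappa|\Omega| .$$
*The covering may be chosen with full knowledge of $l$. Moreover, in any pairwise disjoint family of independent sets, at most $N(t)$ members meet $\{d\ge t\}$.*

*(b) If $3/2\le s<2$, the division of $\Gamma$ into $m$ equal arcs satisfies $\max_i|\Sigma_i|=m^{-1+o(1)}$ as $m\to\infty$.*

*Proof.* (a) Choose $t>0$ with $|\{d\ge t\}|\ge|\Omega|/2$. This set is covered by $N(t)$ sets of the form $\Sigma(\{a\})$, so one of them has area at least $|\Omega|/(2N(t))$. The corresponding point $a$ belongs to some $\Gamma_i$, and $\Sigma(\{a\})\subset\Sigma_i$. For the second claim, an independent set meeting $\{d\ge t\}$ contains one of the points counted by $N(t)$.

(b) The upper bound is Theorem 3.1. The lower bound holds because the $\Sigma_i$ cover $\Omega$. ∎

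The reconstruction algorithm of [6] is designed to return sets containing the $\Sigma_i$. In case (a), its largest fine-grid problem therefore covers at least the fraction $\kappa$ of the domain. This is so however many processors are used and however accurate the coarse computation is. Since $\delta$ is arbitrary, the obstruction appears for arbitrarily small $C^1$ perturbations of the distance function problem, with $\kappa$ depending on the perturbation.

## 6. Conclusions

Within the hypotheses of [6], refining the boundary does not in general balance the independent sub-domains. For the planar eikonal equation with the random costs (2.2), it fails almost surely when $s<3/2$ and succeeds almost surely when $s\ge3/2$. Below the threshold, the number of exit points serving depth $t$ has exponent exactly $3/(3-2s)$.

The lower bound concerns sub-domains obtained by splitting $\Gamma$, and disjoint families of independent sets. It does not exclude methods in which several processors share the final part of their trajectories. The finiteness proof also uses the ordering of rays in the plane, and we do not know whether $N(t)$ is finite in higher dimensions.

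## References

[1] M. Bardi and I. Capuzzo-Dolcetta, *Optimal Control and Viscosity Solutions of Hamilton–Jacobi–Bellman Equations*, Birkhäuser, 1997.

[2] S. Cacace, E. Cristiani, M. Falcone and A. Picarelli, A patchy dynamic programming scheme for a class of Hamilton–Jacobi–Bellman equations, *SIAM J. Sci. Comput.* 34 (2012).

[3] R. Catellier and M. Gubinelli, Averaging along irregular curves and regularisation of ODEs, *Stochastic Process. Appl.* 126 (2016).

[4] M. Colombo, E. Hess-Childs and K. Rowan, Effective Lagrangian regularity and the uniqueness threshold for random Hölder velocity fields, arXiv:2608.05931.

[5] A. M. Davie, Uniqueness of solutions of stochastic differential equations, *Int. Math. Res. Not.* (2007).

[6] A. Festa, Reconstruction of independent sub-domains for a class of Hamilton Jacobi equations and its application to parallel computing, arXiv:1405.3521.

[7] A. Festa and R. Vinter, Decomposition of differential games, arXiv:1409.4624.

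[8] E. Gwynne and J. Miller, Confluence of geodesics in Liouville quantum gravity for $\gamma\in(0,2)$, *Ann. Probab.* 48 (2020).

[9] P. Hartman and A. Wintner, On the problems of geodesics in the small, *Amer. J. Math.* 73 (1951).

[10] V. A. Kulkarny and B. S. White, Focusing of waves in turbulent inhomogeneous media, *Phys. Fluids* 25 (1982).

[11] T. LaGatta and J. Wehr, Geodesics of random Riemannian metrics, *Comm. Math. Phys.* 327 (2014).

[12] J.-F. Le Gall, Geodesics in large planar maps and in the Brownian map, *Acta Math.* 205 (2010).

[13] C. Sämann and R. Steinbauer, On geodesics in low regularity, *J. Phys.: Conf. Ser.* 968 (2018).
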